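# TWO PENALTY PROBLEMS AND AN EXPONENTIAL LAW FOR LINEAR PROGRAMS WITH ZERO-ONE VERTICES AND RANDOM COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quadratic exterior penalty problem for the dual of a linear program yields an exact primal solution once its parameter is below an unknown threshold $\bar\varepsilon$. We determine the law of this threshold when the feasible polytope has zero-one vertices and the logarithm of the cost density has a bounded Hessian. Whenever the threshold is small on its natural scale, its product with an explicit statistic is asymptotically standard exponential.

One penalty problem estimates this statistic, without use of the density. Suppose that a first parameter $\varepsilon_1$, below an explicit bound, gives a point in a face of dimension $D$, and that $D\to\infty$ in probability. Then the second parameter $\varepsilon_1\ln(1/p)/(1+D)$ gives the exact optimum with probability tending to $p$. For arbitrary polytopes, a randomized form of this rule gives a nearly optimal vertex with probability tending to $p$. For the $k\times k$ assignment problem with independent standard exponential costs, we find the law of $\bar\varepsilon$ for every $k\ge2$ and show that $k^2\bar\varepsilon/2$ is asymptotically standard exponential.

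AMS Classification: 90C05, 90C31, 60D05, 60F05

Key Words: Penalty functions, linear programs, exact regularization, limit laws, random assignment

## 1. Introduction

The subject of this paper is the linear program

$$\max_{x\in X}\ cx,\qquad X:=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge0\},\tag{1.1}$$

where $X$ is bounded and has more than one point. Put $R:=\max_{x\in X}\|x\|$. The exterior penalty problem for the dual of (1.1) is

$$\min_{(u,y)\ge0}\ bu+\frac1{2\varepsilon}\|c-A^Tu+y\|^2.\tag{1.2}$$

Any solution of (1.2) gives the unique solution $x(\varepsilon)=(c-A^Tu+y)/\varepsilon$ of

$$\max_{x\in X}\ cx-\frac\varepsilon2xx,\tag{1.3}$$

and $x(\varepsilon)$ solves (1.1) for all $\varepsilon$ up to a threshold $\bar\varepsilon>0$ [6,8]. Since $\bar\varepsilon$ is not known beforehand, Mangasarian [7, Theorem 4.1] used one solution of (1.2) to choose a second parameter at which the optimality conditions hold to a given tolerance. Two questions remain. How large is $\bar\varepsilon$? Can the first solution locate it, so that the second solution is exact although its parameter is not needlessly small?

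We answer both questions under the following assumptions. The first is

$$vw\le vv\quad\text{for all vertices }v,w\text{ of }X.\tag{1.4}$$

It holds for every polytope with zero-one vertices, however degenerate, and for every polytope inscribed in a sphere about the origin. The second is that

$$c\text{ has a density }\rho=e^{-V},\quad V\in C^2(\mathbb R^n),\quad\|\nabla^2V\|\le L.\tag{1.5}$$

This requires neither independence nor log-concavity. It admits every nondegenerate Gaussian vector, and also independent logistic or Student costs. Almost surely (1.1) has a unique solution $\bar x$, and we put

$$W:=\bar x\,\nabla V(c).$$

Theorem 3.1 shows that $W\bar\varepsilon$ is asymptotically standard exponential whenever $\bar\varepsilon R\sqrt L\to0$ in probability. Its error bound does not involve the dimension.

Theorem 4.3 turns this law into a method. Let $D$ be the dimension of the smallest face of $X$ containing $x(\varepsilon_1)$, where $\varepsilon_1R\sqrt L\le n^{-1/3}$, and let

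$$\varepsilon_2:=\frac{t\,\varepsilon_1}{1+D},\qquad t>0.\tag{1.6}$$

The probability that $x(\varepsilon_2)\ne\bar x$ is always $O(t^{2/5})$. It tends to $1-e^{-t}$ if $D\to\infty$ in probability, and this happens whenever $\varepsilon_1/\bar\varepsilon\to\infty$ in probability. Theorem 4.6 gives a version without (1.4), in which the second solution is a nearly optimal vertex. Theorem 5.1 treats the classical random assignment problem, whose costs violate (1.5). The penalty problems are assumed throughout to be solved exactly.

The deterministic descriptions of $\bar\varepsilon$ in [3,4,8] require the solution of (1.1). The closest work is that of Friedlander, Kubal, Plan and Scott [2], who bound the probability of exactness for standard Gaussian costs. Condition (1.4) is their membership condition, and the description of exactness by shifted normal cones is also in [2]. Under (1.4) they obtain a lower bound of order $1/(R\sqrt n)$ for $E\bar\varepsilon$. For $k\times k$ assignment this is $k^{-3/2}$, whereas Corollary 3.2 gives a limit law at the scale $1/(k\sqrt{2\ln k})$.

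Several of our tools come from elsewhere. Conditioning a Gaussian vector on a line is standard in selective inference [16]. For Gaussian costs and the cross-polytope, our exponential law is that of the lasso covariance test [5]. The dimension of a face measures degrees of freedom in [9]. The map in Proposition 2.2 is the one behind Steiner's formula [14]. Lemma 4.1 combines a convexity argument familiar in statistical mechanics with a perturbation of size $n^{-1/2}$, as in [1].

As to notation, $xy$ is the scalar product, $\|\cdot\|$ is the Euclidean or spectral norm, and $t_+=\max\{t,0\}$. The normal cone of $X$ at $x$ is $N_x$. We write $\bar x(c)$ and $W(c)$ when the cost vector varies, and we ignore the null set on which $\bar x(c)$ is not unique. The letter $C$ denotes absolute constants. In proofs under (1.5) we take $L=1$, as we may after multiplying $c$ and all parameters $\varepsilon$ by $\sqrt L$.

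## 2. Some Basic Properties of the Perturbed Program

The optimality condition for (1.3) is

$$x=x(\varepsilon)\iff x\in X\ \text{ and }\ c-\varepsilon x\in N_x.\tag{2.1}$$

The cone $N_{\bar x}$ is closed and convex, and has $c$ in its interior. Hence $x(\varepsilon)=\bar x$ if and only if

$$\varepsilon\le\bar\varepsilon:=\sup\{\varepsilon'>0\mid c-\varepsilon'\bar x\in N_{\bar x}\}\in(0,\infty].$$

**2.1 Proposition** For every $X$ we have $c\bar x-cx(\varepsilon)\le\varepsilon R^2/4$. If (1.4) holds, then $x(\varepsilon)=\bar x$ if and only if $x(\varepsilon)$ is a vertex, and for every cost density $\rho$

$$P(\bar\varepsilon\ge\varepsilon)=\int_{\mathbb R^n}\rho\big(c+\varepsilon\bar x(c)\big)\,dc.\tag{2.2}$$

**Proof** For $x=x(\varepsilon)$, (2.1) gives $c(\bar x-x)\le\varepsilon x(\bar x-x)\le\varepsilon\|\bar x\|^2/4$. By (2.1) again, $x(\varepsilon)$ equals a vertex $v$ exactly when $c\in N_v+\varepsilon v$. Condition (1.4) says that $v\in N_v$. This set then lies in $N_v$, so $v$ is optimal. Summing the probabilities of these sets gives (2.2). □

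Let $D(\varepsilon)$ be the dimension of the smallest face containing $x(\varepsilon)$. It equals $n$ minus the rank of the constraints active at $x(\varepsilon)$.

**2.2 Proposition** Let (1.5) hold, let $\varepsilon R\sqrt L\le1$, and put $Y:=\varepsilon\,x(\varepsilon)\nabla V(c)$. Then for every $s>0$

$$E\exp\big(D(\varepsilon)\ln s-(s-1)Y\big)\le e^{(s-1)^2/2}.\tag{2.3}$$

**Proof** By (2.1), every $c$ has a unique representation $c=\nu+\varepsilon x$ with $x\in X$ and $\nu\in N_x$. The same is true with $s\varepsilon$ in place of $\varepsilon$. Therefore

$$\Psi(c):=\nu+s\varepsilon x=c+(s-1)\varepsilon x(\varepsilon)$$

is a bijection of $\mathbb R^n$. On the set where $x(\varepsilon)$ is in the relative interior of a face $F$, it is the projection of $c/\varepsilon$ on the affine hull of $F$. There $\Psi$ is affine with determinant $s^{\dim F}$. Hence

$$E\big[s^{D(\varepsilon)}e^{V(c)-V(\Psi(c))}\big]=1.$$

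Now use $V(\Psi(c))-V(c)\le(s-1)Y+(s-1)^2/2$. □

**2.3 Lemma** Let (1.5) hold with $L=1$. Then $E\|\nabla V(c)\|^2\le n$. For $0\le\theta\le1/2$, the laws of $c$ and $c+\theta\nabla V(c)$ are within total variation distance $\theta\sqrt n$.

**Proof** For a smooth cutoff function $\chi$, integration by parts gives

$$\int\chi^2\|\nabla V\|^2\rho=\int\chi^2\operatorname{tr}(\nabla^2V)\rho+2\int\chi\,\nabla\chi\nabla V\rho.$$

Let $\chi\uparrow1$ with $\sup\|\nabla\chi\|\to0$, and apply the Cauchy–Schwarz inequality to the last term. This yields $E\|\nabla V\|^2=E\operatorname{tr}\nabla^2V\le n$.

The map $c\mapsto c+\theta\nabla V(c)$ is a diffeomorphism of $\mathbb R^n$. The relative entropy of the image law with respect to $\rho$ is

$$E\big[V(c+\theta\nabla V)-V(c)-\ln\det(I+\theta\nabla^2V)\big].$$

Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, this is at most

$$(\theta+\theta^2/2)E\|\nabla V\|^2-\theta E\operatorname{tr}\nabla^2V+\theta^2n\le\tfrac32\theta^2n.$$

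Pinsker's inequality completes the proof. □

## 3. The Exponential Law of the Threshold

If $\bar x=0$, then $W=0$ and $\bar\varepsilon=\infty$, and we read $W\bar\varepsilon$ as $0$.

**3.1 Theorem** (Exponential law) Let (1.4) and (1.5) hold. For all $a\ge1$ and $\eta>0$,

$$\sup_{t\ge0}\big|P(W\bar\varepsilon>t)-e^{-t}\big|\le P(W<aR\sqrt L)+\frac Ca,\tag{3.1}$$

$$P\big(\bar\varepsilon\,(W_++R\sqrt L)\le\eta\big)\le C\eta.\tag{3.2}$$

Along any sequence of such problems, $\bar\varepsilon R\sqrt L\to0$ in probability if and only if $W/(R\sqrt L)\to\infty$ in probability. In that case $W\bar\varepsilon$ converges in law to a standard exponential variable.

**Proof** The event $\bar x=0$ lies in $\{W<aR\}$ and is disjoint from the event in (3.2). So condition on $\bar x=v\ne0$ and on the line through $c$ parallel to $v$. Write this line as $\{c^\perp+sv/R\mid s\in\mathbb R\}$.

Since $v\in N_v$, the line meets $N_v$ in a set $\{s\ge s_0\}$, where $s_0=-\infty$ is allowed. The coordinate $Z$ of $c$ has conditional density proportional to $e^{-U(s)}$ on this set, where

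$$U(s):=V(c^\perp+sv/R),\qquad|U''|\le1.$$

With $\tau:=Z-s_0$ we have

$$\tau=R\bar\varepsilon,\qquad U'(Z)=W/R,\qquad W\bar\varepsilon=\tau\,U'(Z).$$

If $U'(s)\ge a$ and $r>0$, then $e^{-U(s)}\le e^{-ar+r^2/2}e^{-U(s-r)}$. Integration over $s>s_0+r$ gives

$$P(W\ge aR,\ \tau>r)\le e^{-ar+r^2/2}.\tag{3.3}$$

For (3.1) we may assume $a\ge4$. Put $r:=a^{-1/2}$, and put $\beta:=U'(s_0)$ when $s_0$ is finite. Let $G$ be the event that $\tau\le r$ and $\beta\ge a-1$. Since $|U'(Z)-\beta|\le\tau$, (3.3) gives

$$P(G^c)\le P(W<aR)+e^{1/2-\sqrt a}.$$

Given the line and $G$, the density of $\tau$ on $[0,r]$ is proportional to $e^{-\beta\tau+\delta(\tau)}$ with $|\delta|\le1/(2a)$. So the law of $\beta\tau$ is within total variation distance $1/a+e^{-\beta r}\le C/a$ of the standard exponential law. On $G$ we also have $|U'(Z)/\beta-1|\le r/\beta\le1/a$. Now (3.1) follows from the elementary bound

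$$\sup_{t\ge0}|e^{-t(1+\theta)}-e^{-t}|\le C|\theta|\qquad(|\theta|\le1/2).\tag{3.4}$$

For (3.2) we may assume that $\eta\le1/4$ and that $s_0$ is finite. Put $\ell:=1/(1+\beta_+)$. If $\tau(1+U'(Z)_+)\le\eta$, then $\tau\le1$. Thus $1+\beta_+\le2(1+U'(Z)_+)$, and $\tau\le2\eta\ell$.

On $[s_0,s_0+\ell]$ we have $U'\le1/\ell$. The conditional density on the first half of this interval is therefore at most $e$ times its minimum on the second half. That minimum is at most $2/\ell$. Hence the conditional probability that $\tau\le2\eta\ell$ is at most $4e\eta$, which proves (3.2).

The equivalence follows from (3.2) and (3.3), and the convergence from (3.1). □

For standard Gaussian costs, $W$ is the optimal value of (1.1), and it can be replaced by its mean.

**3.2 Corollary** Let (1.4) hold, let $c$ be standard Gaussian, and put $\omega:=E\max_{x\in X}cx$. If $\omega/R\to\infty$, then $\omega\bar\varepsilon$ converges in law to a standard exponential variable. For the $k\times k$ assignment polytope, the same is true of $k\sqrt{2\ln k}\,\bar\varepsilon$.

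**Proof** The function $W=\max_{x\in X}cx$ is $R$-Lipschitz in $c$. Its variance is at most $R^2$ by the Gaussian Poincaré inequality. So $W/\omega\to1$ in probability, and Theorem 3.1 applies.

For assignment, $R=\sqrt k$. Let $m_j\sim\sqrt{2\ln j}$ be the expected maximum of $j$ independent standard Gaussian variables. The greedy assignment and the row maxima give $\sum_{j\le k}m_j\le\omega\le km_k$. □

The hypothesis of Theorem 3.1 also holds for a large class of problems about which only a count of vertices is assumed.

**3.3 Theorem** Fix $\alpha>0$ and a density $f>0$ on $\mathbb R$ with mean zero and with $(\ln f)''$ continuous and bounded. Consider a sequence of problems with $n\to\infty$ in which:

- $X$ has zero-one vertices;
- $c=c^0+\xi$, where $c^0$ is deterministic and the $\xi_j$ are independent with density $f$;
- at least $e^{\alpha n}$ vertices of $X$ maximize $c^0x$.

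Then $n\bar\varepsilon$ and $1/(n\bar\varepsilon)$ are bounded in probability as $n\to\infty$, and $W\bar\varepsilon$ converges in law to a standard exponential variable.

If $c^0x$ is constant on $X$, the third condition only asks that $X$ have exponentially many vertices. Assignment problems with identically distributed costs on regular bipartite graphs of fixed degree at least three are examples [15].

**Proof** By Sauer's lemma [13], there is a set $J$ of at least $\beta n$ coordinates on which the maximizers of $c^0x$ show all zero-one patterns. Here $\beta>0$ depends only on $\alpha$.

Choose such a maximizer $w$, as a function of $(\xi_j)_{j\in J}$ alone, with $w_j=1$ for exactly those $j\in J$ that have $\xi_j>0$. Since $c\bar x\ge cw$ and $c^0w\ge c^0\bar x$, we have $\xi\bar x\ge\xi w$. Put $\mu:=\beta E(\xi_1)_+/4$. By the law of large numbers, $\xi\bar x\ge3\mu n$ with probability tending to one.

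Choose a compact interval $I$ about $0$ such that $\psi(s):=s\mathbf 1_I(s)$ satisfies $E\psi(\xi_1)=0$ and $E|\xi_1-\psi(\xi_1)|<\mu$. Then

$$P\Big(\sum_j\bar x_j\psi(\xi_j)\ge2\mu n\Big)\to1.\tag{3.5}$$

Let $F$ be the distribution function of $f$, and put $g(s):=\int_s^\infty\psi f$. Then $g\ge0$, and $g$ vanishes off $I$. For small $\lambda>0$, $F+\lambda g$ is a distribution function with the positive density $f(1-\lambda\psi)$. Define an increasing bijection $T$ by $F\circ T=F+\lambda g$. It is the identity off $I$, and

$$0\le T(s)-s\le B\lambda,\qquad B:=\max g/\min_If.$$

Suppose that $\bar x=v$ and $\bar\varepsilon\ge B\lambda$. Then $v$ is optimal for $c-B\lambda v$. It stays optimal when costs with $v_j=1$ are raised. So $v$ is optimal after $\xi_j$ is replaced by $T^{-1}(\xi_j)$ for each $j$ with $v_j=1$. Since $T^{-1}(\xi_j)$ has density $f(1-\lambda\psi)$,

$$P(\bar x=v,\ \bar\varepsilon\ge B\lambda)\le E\Big[\mathbf 1\{\bar x=v\}\prod_{j:v_j=1}(1-\lambda\psi(\xi_j))\Big].$$

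Summing over $v$ gives

$$P(\bar\varepsilon\ge B\lambda)\le E\exp\Big(-\lambda\sum_j\bar x_j\psi(\xi_j)\Big).$$

For $\lambda=K/n$ the last integrand is bounded uniformly in $n$. By (3.5), $\limsup P(n\bar\varepsilon\ge BK)\le e^{-2\mu K}$. Thus $n\bar\varepsilon$ is bounded in probability.

Since $R\le\sqrt n$, Theorem 3.1 gives the limit law. Lemma 2.3 gives $E|W|\le n\sqrt L$, and then (3.2) bounds $1/(n\bar\varepsilon)$. □

## 4. Exact Solution from Two Values of the Penalty Parameter

The statistic $W$ involves both the solution and the density. We now show that $D(\varepsilon_1)/\varepsilon_1$ estimates it. In this section (1.5) holds, $D:=D(\varepsilon_1)$, and $\varepsilon_1>0$ is a deterministic number satisfying

$$\varepsilon_1R\sqrt L\le n^{-1/3},\qquad\text{or merely }\ \varepsilon_1R\sqrt L\le1\ \text{ if }c\sim N(0,I/L).\tag{4.1}$$

Call $x\in X$ *nearly optimal* for $c$ if $cx\ge\max_{x'\in X}cx'-\gamma$, where $\gamma:=\varepsilon_1R^2/2$. Put

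$$\Delta(c):=\max\{(x-x')\nabla V(c)\mid x,x'\text{ nearly optimal for }c\}.$$

Nearly optimal points may be far apart. The next lemma shows that they nevertheless give almost the same value to $x\nabla V(c)$.

**4.1 Lemma** For every $X$ and $z>0$, $\ P(\varepsilon_1\Delta(c)>z)\le5z^{-2/3}$.

**Proof** Put $\kappa:=\varepsilon_1R$ and $\eta:=z^{-2/3}$. We may assume $\eta\le1/2$. In the Gaussian case $\nabla V(c)=c$, so $\varepsilon_1\Delta\le\kappa^2/2<z$. Assume now that $\kappa^3n\le1$.

Put $S:=\nabla V(c)$, $c_\theta:=c+\theta S$ and $H(\theta):=\max_{x\in X}c_\theta x$. If $x,x'$ are nearly optimal for $c_\theta$ and $r>0$, then

$$H(\theta+r)\ge H(\theta)-\gamma+rSx,\qquad H(\theta-r)\ge H(\theta)-\gamma-rSx'.$$

Also $\|\nabla V(c_\theta)-S\|\le|\theta|\,\|S\|$. Hence

$$\Delta(c_\theta)\le\frac{H(\theta+r)+H(\theta-r)-2H(\theta)+2\gamma}r+2R|\theta|\,\|S\|.$$

The function $H$ is convex, with slopes bounded in modulus by $R\|S\|$. So its second difference is nonnegative, and has integral at most $2r^2R\|S\|$ over $\theta\in\mathbb R$.

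Average over $0\le\theta\le\eta/\sqrt n$ and use $E\|S\|\le\sqrt n$. For some $\theta$ in this interval we obtain

$$E\,\varepsilon_1\Delta(c_\theta)\le\frac{2r\kappa n}\eta+\frac{\kappa^2}r+2\kappa\eta.$$

With $r=\sqrt{\kappa\eta/n}$ the right side is at most $4\eta^{-1/2}$. Lemma 2.3 and Markov's inequality give

$$P(\varepsilon_1\Delta(c)>z)\le\eta+4\eta^{-1/2}/z=5z^{-2/3}.\qquad\square$$

**4.2 Proposition** Let $X$ be arbitrary, and let $z,d\ge1$. With probability at least $1-Cz^{-2/3}$,

$$\varepsilon_1(W_++R\sqrt L)\le3z(1+D).\tag{4.2}$$

With probability at least $1-P(D<d)-Cd^{-2/5}$,

$$D\ge d\quad\text{and}\quad\Big|\frac{\varepsilon_1W}{1+D}-1\Big|\le3d^{-2/5}.\tag{4.3}$$

**Proof** Let $Y$ be as in Proposition 2.2 with $\varepsilon=\varepsilon_1$. By Proposition 2.1, $|\varepsilon_1W-Y|\le\varepsilon_1\Delta(c)$. Taking $s=1/2$ in (2.3) gives $P(Y>2D+z)\le e^{1/8-z/2}$. Together with Lemma 4.1 this proves (4.2).

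Put $\eta:=d^{-2/5}$. If $Y<(1-\eta)D$, the exponent on the left of (2.3) with $s=1+\eta$ is at least $D\eta^2/2$. If $Y>(1+\eta)D$, the exponent with $s=1-\eta/2$ is at least $D\eta^2/4$. Therefore

$$P(D\ge d,\ |Y-D|>\eta D)\le3e^{-d\eta^2/4}\le Cd^{-2/5}.$$

Lemma 4.1 gives $P(\varepsilon_1\Delta>\eta d)\le5d^{-2/5}$. Outside these two events, $D\ge d$ implies

$$|\varepsilon_1W-(1+D)|\le2\eta D+1\le3\eta(1+D).\qquad\square$$

**4.3 Theorem** (Two penalty problems) Let (1.4), (1.5) and (4.1) hold, and define $\varepsilon_2$ by (1.6). For all $t>0$ and $d\ge1$,

$$P\big(x(\varepsilon_2)\ne\bar x\big)\le Ct^{2/5},\tag{4.4}$$

$$\big|P\big(x(\varepsilon_2)=\bar x\big)-e^{-t}\big|\le2P(D<d)+Cd^{-2/5}.\tag{4.5}$$

Along any sequence of such problems with $\bar\varepsilon/\varepsilon_1\to0$ in probability, $D\to\infty$ in probability and $P(x(\varepsilon_2)=\bar x)\to e^{-t}$.

**Proof** For (4.4) assume $t\le1$ and take $z=t^{-3/5}$. If (4.2) holds and $\bar\varepsilon<\varepsilon_2$, then $\bar\varepsilon(W_++R)\le3t^{2/5}$. Now apply (3.2).

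For (4.5) we may assume that $\theta:=3d^{-2/5}\le1/2$. Let $G$ be the event (4.3). On $G$ we have $W\ge dR/2$ and

$$t(1-\theta)\le W\varepsilon_2\le t(1+\theta).$$

Hence

$$P\big(W\bar\varepsilon>t(1+\theta)\big)-P(G^c)\le P(\bar\varepsilon\ge\varepsilon_2)\le P\big(W\bar\varepsilon\ge t(1-\theta)\big)+P(G^c).$$

Apply (3.1) with $a=d/2$, noting that $P(W<aR)\le P(G^c)$. Then (3.4) gives (4.5).

Finally, (4.4) says that $1+D\ge t\varepsilon_1/\bar\varepsilon$ with probability at least $1-Ct^{2/5}$, for every $t$. This proves the last assertion. □

**4.4 Remark** Given a desired success probability $p\in(0,1)$, the theorem leads to the following procedure.

(a) Solve (1.2) for a parameter $\varepsilon_1$ satisfying (4.1).

(b) Let $D$ be $n$ minus the rank of the constraints active at $x(\varepsilon_1)$.

(c) Solve (1.2) for $\varepsilon_2=\varepsilon_1\ln(1/p)/(1+D)$.

Success can be recognized, since by Proposition 2.1 the point $x(\varepsilon_2)$ is optimal exactly when it is a vertex. When $D\to\infty$, the constant in (c) cannot be improved: multiplying $\varepsilon_2$ by $K>1$ lowers the limiting success probability to $p^K$.

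**4.5 Corollary** The procedure succeeds with probability tending to $p$ in the setting of Corollary 3.2 with $\varepsilon_1=1/R$. It does so in the setting of Theorem 3.3 with $\varepsilon_1=n^{-9/10}$, a choice independent of $X$, $c^0$ and $f$.

**Proof** In both cases (4.1) holds eventually, and $\bar\varepsilon/\varepsilon_1\to0$ in probability. □

Without (1.4), a vertex $x(\varepsilon)$ need not be optimal. The same rule, with a random $t$, still finds a vertex with the prescribed probability.

**4.6 Theorem** (Arbitrary polytopes) Consider a sequence of problems satisfying (1.5) and (4.1) in which $D\to\infty$ in probability. Fix $p\in(0,1)$. In (1.6) let $t$ be exponential with mean $m:=(1-p)/p$ and independent of $c$. Then $x(\varepsilon_2)$ is a vertex with probability tending to $p$. Its objective value is within $\varepsilon_2R^2/4$ of the optimum.

**Proof** Call a cost vector $c$ *good* if $\Delta(c)+1/\varepsilon_1\le\eta W(c)$. By Lemma 4.1 and (4.3), we can let $\eta\to0$ so slowly that $c$ is good with probability tending to one. By (4.3) and the form of the exponential density, replacing $\varepsilon_2$ by $t/W(c)$ changes the law of $(c,\varepsilon_2)$ by $o(1)$ in total variation.

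It therefore suffices to show that $\iint\Phi\,d\varepsilon\,dc\to p$, where

$$\Phi:=\rho(c)\,\frac{W(c)}m\,e^{-\varepsilon W(c)/m}.$$

The integral is over the pairs $(c,\varepsilon)$ for which $W(c)>0$ and $x(\varepsilon)$ is a vertex.

For fixed $\varepsilon$, (2.1) shows that $c=c'+\varepsilon\bar x(c')$ is a volume-preserving bijection, up to null sets, from $\mathbb R^n$ onto the set where $x(\varepsilon)$ is a vertex. In the variable $c'$ we compare $\Phi$ with

$$\Phi':=\rho(c')\,\frac{W(c')}m\,e^{-\varepsilon W(c')(1+1/m)}.$$

When $W(c')>0$, the integral of $\Phi'$ over $\varepsilon>0$ is $p\rho(c')$.

Let $\varepsilon\le\varepsilon_1$, $v:=\bar x(c)$ and $w:=\bar x(c')$. The nonnegative numbers $c(v-w)$ and $c'(w-v)$ have sum $\varepsilon w(v-w)\le\gamma$. So both $v$ and $w$ are nearly optimal for both cost vectors. Since $\varepsilon R^2\le1/\varepsilon_1$,

$$|W(c)-W(c')|\le\min\{\Delta(c),\Delta(c')\}+1/\varepsilon_1.\tag{4.6}$$

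Fix $K$. Suppose that $c$ is good with $\varepsilon W(c)\le K$, or that $c'$ is good with $\varepsilon W(c')\le K$. Then $\varepsilon\le K\eta\varepsilon_1$, which is eventually at most $\varepsilon_1$. By (4.6) and Taylor's formula,

$$W(c)/W(c')=1+O(\eta),\qquad\rho(c)/\rho(c')=\exp\big(-\varepsilon W(c')+O(K^2\eta^2)\big).$$

Thus $\Phi/\Phi'\to1$ uniformly on both of these sets of pairs.

Integrating over the first set gives $\iint\Phi\le p+e^{-K/m}+o(1)$. Integrating over the second gives $\iint\Phi\ge p(1-e^{-K})-o(1)$. Let $K\to\infty$. The bound on the objective value is Proposition 2.1. □

**4.7 Remark** Neither (1.4) nor (1.5) can simply be omitted from Theorem 4.3.

For (1.4), take standard Gaussian costs and form the product of $X$ with a regular $M$-gon of radius $1$ centered at $(2,2)$. This changes $D$ by at most $2$, whereas $\bar\varepsilon\to0$ in probability as $M\to\infty$.

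For (1.5), take $X=[0,1]^n$, $\varepsilon_1=n^{-9/10}$, and independent costs uniform on $[a,a+1]$ with $a=n^{-19/20}$. Then $D\sim n^{1/10}$ and $\varepsilon_2\sim t/n$, while $\bar\varepsilon\ge a$. So the success probability tends to $1$ rather than to $e^{-t}$.

## 5. The Threshold of the Random Assignment Problem

In this section $X$ is the set of $k\times k$ doubly stochastic matrices, $k\ge2$. We minimize $\sum a_{ij}x_{ij}$, where the $a_{ij}$ are independent standard exponential variables, so that $c=-a$. Although the density is discontinuous, the law of the threshold can be found exactly.

**5.1 Theorem** Let $\pi_1<\dots<\pi_k$ have independent gaps $\pi_{j+1}-\pi_j$, exponential with rates $j(k-j)$. For every $\varepsilon>0$,

$$P(\bar\varepsilon\ge\varepsilon)=e^{-\varepsilon k(k-1)/2}\ E\exp\Big(-\sum_{i<j}(\varepsilon-\pi_j+\pi_i)_+\Big).\tag{5.1}$$

The expectation lies between $e^{-k^3\varepsilon^2/8}$ and $1$. In particular, $k^2\bar\varepsilon/2$ converges in law to a standard exponential variable.

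The description of the dual variables in the following proof is not new. The exponential gaps go back to Nair, Prabhakar and Sharma [11]. The change of variables to shortest-path potentials is used by Mordant [10]; see also [12]. We derive the form that we need.

**Proof** By (2.2),

$$P(\bar\varepsilon\ge\varepsilon)=e^{k\varepsilon}\,P(\text{all entries of }a\text{ in the optimal assignment are at least }\varepsilon).\tag{5.2}$$

Let $i(j)$ be the row optimally assigned to column $j$, and let $r$ be the column with $i(r)=k$. Give the arc $j\to l$ the length $a_{i(j)l}-a_{i(j)j}$. Almost surely all cycles have positive length and shortest paths are unique. The shortest paths to $r$ form a tree directed toward $r$.

Let $\pi_j$ be the distance from $j$ to $r$, not yet sorted, and put $q_j:=a_{i(j)j}+\pi_j$. Then

$$a_{i(j)l}\ge q_j-\pi_l,\tag{5.3}$$

with equality when $l$ is $j$ or the parent of $j$. Conversely, these relations imply that the assignment is optimal and that the tree consists of shortest paths.

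Fix the assignment and the tree. The $2k-1$ tight entries correspond to $(\pi,q)$, taken modulo a common additive constant, through an integer linear map with an integer inverse. So the Jacobian is one. A tight entry contributes the density $e^{-(q_j-\pi_l)}\mathbf 1\{q_j\ge\pi_l\}$. Any other entry satisfies (5.3) with probability $e^{-(q_j-\pi_l)_+}$.

Put $\phi(s):=\sum_l(s-\pi_l)_+$. Each root is compatible with $(k-1)!$ assignments. Hence the density of $(\pi,q)$ is proportional to

$$\#\{\text{rooted trees with }\pi_{\mathrm{parent}(j)}\le q_j\text{ for each nonroot }j\}\ \prod_j\mathbf 1\{q_j\ge\pi_j\}e^{-\phi(q_j)}.$$

Number the columns by increasing $\pi_j$. When $q_j\ge\pi_j$, the number $n_j:=\phi'(q_j)$ of columns $l$ with $\pi_l\le q_j$ lies between $j$ and $k$. By Theorem A.1, the number of trees is $k^{-1}\prod_j\phi'(q_j)$. The density is therefore proportional to

$$\prod_j\mathbf 1\{q_j\ge\pi_j\}\,\phi'(q_j)e^{-\phi(q_j)}.$$

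Integrating out $q$ leaves

$$\exp\Big(-\sum_j\phi(\pi_j)\Big)=\exp\Big(-\sum_{j<k}j(k-j)(\pi_{j+1}-\pi_j)\Big),$$

so the gaps have the stated law. Given $\pi$, the assigned entries $q_j-\pi_j$ are independent, and

$$P(q_j-\pi_j\ge\varepsilon\mid\pi)=e^{\phi(\pi_j)-\phi(\pi_j+\varepsilon)}.$$

Now (5.1) follows from (5.2) and the identity

$$\sum_j[\phi(\pi_j+\varepsilon)-\phi(\pi_j)]=k\varepsilon+\sum_{i<j}\big[\varepsilon+(\varepsilon-\pi_j+\pi_i)_+\big].$$

Every gap has rate at most $k^2/4$. Comparison with a Poisson process of that rate gives, for each $i$,

$$E\sum_{j>i}(\varepsilon-\pi_j+\pi_i)_+\le\frac{k^2}4\int_0^\varepsilon(\varepsilon-s)\,ds=\frac{k^2\varepsilon^2}8.$$

Jensen's inequality gives the lower bound on the expectation in (5.1). Taking $\varepsilon=2t/k^2$ gives the limit law. □

## Appendix

**A.1 Theorem** Let $n_1,\dots,n_k$ be integers with $j\le n_j\le k$. Consider the rooted trees on $\{1,\dots,k\}$, with any root, in which each nonroot $j$ has a parent at most $n_j$. Their number is $k^{-1}\prod_jn_j$.

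**Proof** Let $Q$ be the stochastic matrix $Q_{jl}:=\mathbf 1\{l\le n_j\}/n_j$. Let $t_r$ be the sum of $\prod_{j\ne r}Q_{j,\mathrm{parent}(j)}$ over the trees rooted at $r$. By the directed matrix-tree theorem, every row of the adjugate of $I-Q$ equals $t=(t_r)$. So $tQ=t$, and $t_1$ is the minor of $I-Q$ on the indices $2,\dots,k$.

The required number, divided by $\prod_jn_j$, is

$$\sum_rt_r/n_r=(tQ)_1=t_1.$$

Eliminate the index $k$ from this minor. The pivot is $1-1/k$. Rows with $n_j<k$ are unchanged. In the other rows, each remaining entry $1/k$ of $Q$ becomes

$$\frac1k+\frac1{k(k-1)}=\frac1{k-1}.$$

What remains is the corresponding minor for $k-1$ and the integers $\min\{n_j,k-1\}$. By induction, $t_1=\prod_{j=2}^k(1-1/j)=1/k$. □
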